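# Erlang Bounds for Arbitrary Content Placements in Peer-to-Peer Video-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how badly a peer-to-peer video-on-demand system can perform when the number of replicas of each content is prescribed but their locations are arbitrary. Requests are Poisson, and each box stores at most $M$ contents. Our benchmark gives each content sole use of its boxes but $M$ times its traffic. For every finite system, this benchmark bounds the mean demand left unserved by a maximum matching. In the loss network with perfect repacking, it bounds the loss probability averaged over all loads up to the actual one. Isolated clusters of identical boxes attain both bounds. At a single load, we prove the loss-rate bound with traffic inflated by $1+\delta$ and a prefactor $1/\delta$, and we show that no such bound holds without repacking. For contents of equal popularity and replication, we remove both corrections. Finally, with $B$ boxes and $C$ contents, we show that proportional-to-product placement has expected efficiency at least $1-2\sqrt{C/(BM)}$, for every load and every popularity distribution. For exponential durations, the last two results also hold without repacking, under randomized routing.

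## I. Introduction

A peer-to-peer (P2P) Video-on-Demand (VoD) system relieves a data center by serving requests from boxes with limited storage and uplink bandwidth. Placing contents on the boxes involves two decisions: how many replicas each content receives, and which contents share a box. Tan and Massoulié [1] make both decisions by random sampling, and prove that the outcome is asymptotically optimal.

An operator may control the first decision without controlling the second. We therefore ask: *given the replica counts, how bad can the placement be?*

Suppose that content $c$ has request rate $\nu_c$ and that the boxes holding it can serve $k_c$ requests in total. By the proof of [1, Lemma 1], its loss probability is at least $E(\nu_c,k_c)$, where $E$ is Erlang's formula. This is the loss it would see without competitors. At the other extreme, it could share all its boxes with the same $M-1$ equally popular contents, and then it would lose $E(M\nu_c,k_c)$. This suggests comparing the total loss rate $L(\nu)$ with

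$$L^*(\nu)\triangleq\sum_c \nu_c\,E(M\nu_c,k_c). \tag{1}$$

The comparison fails content by content, since a light content can be swamped by a heavy neighbor. We show that it succeeds in aggregate, in the following senses.

- **Arbitrary placements:** The analogue of $L\le L^*$ holds exactly for maximum matchings (Theorem 1). With perfect repacking, $L\le L^*$ holds on average over the load, and $L(\nu)\le L^*((1+\delta)\nu)/\delta$ for all $\delta>0$ (Theorem 2). No assumption is made on popularities, replica counts or system size.
- **Equal popularity and replication:** Here $L\le L^*$ holds at every load. With full caches, isolated clusters are the unique worst placement (Theorem 3).
- **Proportional replication:** Every placement whose replica counts are proportional to popularity is nearly optimal once the average replica count is large (Theorem 4 and Corollary 2). The same holds in expectation for the random placements of [1] and for frozen LRU caches (Corollary 3).

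The last two results hold with perfect repacking and, for exponential durations and randomized routing, with partial repacking or none. We do not settle whether $L\le L^*$ holds at every load for unequal contents under perfect repacking.

Section II discusses earlier work and Section III sets up the model. Section IV treats arbitrary placements and shows that repacking is needed there. Section V gives the bounds that need no repacking.

## II. Related Work

Tan and Massoulié [1] modeled the system as a loss network [2]. They proved that proportional-to-product placement is asymptotically optimal for a fixed catalogue. They also treated a growing catalogue with finitely many popularity classes, load below one and growing storage. Both proofs use repacking, although their simulations suggest that it can be dropped. They left general popularity distributions open for large catalogues. Corollary 3 covers these, and explains the observation on repacking for a randomized routing rule.

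Leconte et al. [3] determined the limiting performance of maximum matching on random placements. In [4] they studied random routing without repacking through a mean-field approximation. These works describe a typical random placement, which can be much better than the worst one.

Other work concerns general compatibility graphs. Tsitsiklis and Xu [5] compared expanders with clustered architectures in a waiting model. Li et al. [6] showed that random regular graphs are asymptotically the sparsest designs for static matching. Rutten and Mukherjee [7] bounded the mean-field error of load balancing on nearly regular graphs of large degree, without assuming expansion. For loss systems, Smith and Whitt [8] proved that complete pooling helps, and Jonckheere and Leskelä [9] used repacking to bound two-layer systems.

Several ideas below come from elsewhere. Disjoint complete bipartite graphs are extremal in Brègman's bound on permanents [10] and in the occupancy bounds of Davies et al. [11]. Through Postnikov's mixed-volume formula [12], our inequality (4) can be read as a case of Barthe's reverse Brascamp–Lieb inequality [13], although our proof is direct. The prices in Theorem 3 are the link costs of Ott and Krishnan [14]. Dividing the value of a match between its two ends is standard in online matching [15]. Log-concavity is taken from Brändén and Huh [16]; see also Anari et al. [17].

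To our knowledge, none of these works gives a sharp upper bound on the loss that holds for all placements with given replica counts.

## III. Model Description

We use the Distributed Server Network model of [1]. There are $B$ boxes and $C$ contents. Box $b$ caches a set $\mathcal J_b$ of at most $M\le C$ contents. It has $U$ upload *slots*, each serving one request at a time. Content $c$ is stored at $r_c$ boxes, whose slots form a set $S_c$ of size $k_c=Ur_c$. Each slot thus lies in at most $M$ of the sets $S_c$.

Requests for the contents arrive as independent Poisson processes of rates $\nu_c>0$. Their durations are i.i.d. with mean one. We write

$$|\nu|=\sum_c\nu_c,\qquad \hat\nu_c=\frac{\nu_c}{|\nu|},\qquad \rho=\frac{|\nu|}{BU}.$$

For a vector $\mathbf n$ of request counts, the *overflow* $X(\mathbf n)$ is the number of requests left unserved by a maximum matching of requests to slots. The vector is *feasible* if $X(\mathbf n)=0$. Under *perfect repacking*, a request is accepted whenever the resulting vector is feasible, and is otherwise lost to the data center. For any duration distribution, the stationary law is then [1], [2]

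$$\pi(\mathbf n)=\frac1{Z(\nu)}\prod_c\frac{\nu_c^{n_c}}{n_c!},\qquad \mathbf n\text{ feasible}. \tag{2}$$

Let $T$ be the stationary rate of accepted requests, which equals the mean number in service. The loss rate is $L=|\nu|-T$. The *efficiency* is $T/\min(|\nu|,BU)$, which is at most one. Erlang's formula is

$$E(a,k)=\frac{a^k/k!}{\sum_{j=0}^k a^j/j!}.$$

It is nondecreasing in $a$, and strictly decreasing in $k$ for $a>0$.

We call a placement **clustered** if the catalogue is divided into groups of $M$ equally popular contents and each box stores exactly one group. Each group is then an isolated Erlang system, so $L=L^*$. Given replica counts with $\sum_c r_c=BM$, such a placement exists whenever the catalogue divides into groups of $M$ contents with a common pair $(\nu_c,r_c)$.

## IV. Bounds for Arbitrary Placements

We first bound the overflow of an unconstrained Poisson demand, and then transfer the bound to the loss network.

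### A. Overflow of a Maximum Matching

Let $\mathbf D$ have independent components $D_c\sim\mathrm{Poi}(\nu_c)$. This is the vector of ongoing requests if they may move freely between the boxes and the data center. In that mode of operation, $X(\mathbf D)$ is the load on the data center. For a random variable $Y$, define

$$\langle Y\rangle_\beta=\beta^{-1}\log\mathbb E[e^{\beta Y}]\quad(\beta\ne0),\qquad \langle Y\rangle_0=\mathbb E[Y].$$

For every real $\beta$, this quantity is monotone in $Y$ and additive over independent variables.

**Theorem 1.** Let $Y_c=(\mathrm{Poi}(M\nu_c)-k_c)^+$. For every placement and every real $\beta$,

$$\langle X(\mathbf D)\rangle_\beta\le\frac1M\sum_c\langle Y_c\rangle_\beta. \tag{3}$$

Moreover,

$$\Pr(\mathbf D\text{ is feasible})\ge\prod_c\Pr\big(\mathrm{Poi}(M\nu_c)\le k_c\big)^{1/M}. \tag{4}$$

Clustered placements give equality in both. ⋄

Whenever the replica counts admit a clustered placement, the theorem therefore identifies the exact worst case. The choice $\beta=0$ concerns the mean, and $\beta>0$ gives tail bounds. The left side of (4) equals $e^{-|\nu|}Z(\nu)$, so (4) is a sharp lower bound on the normalizing constant in (2).

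*Proof:* For a set $R$ of slots, let $X_R$ be the overflow when only slots in $R$ may be used. Let $\kappa(a,k)=\langle(\mathrm{Poi}(a)-k)^+\rangle_\beta$. Allowing zero rates, put

$$f_R(\nu)=\langle X_R(\mathbf D)\rangle_\beta,\qquad h_R(\nu)=\frac1M\sum_c\kappa(M\nu_c,|S_c\cap R|).$$

Both functions are smooth in $\nu$. We prove $f_R\le h_R$ by induction on $|R|$.

Let $H(x)=(e^{\beta x}-1)/\beta$, with $H(x)=x$ when $\beta=0$. This function is strictly increasing. A content with no slot in $R$ contributes exactly $\nu_cH(1)$ to each of $f_R$ and $h_R$. This settles $R=\emptyset$, and lets us set the rates of such contents to zero in the induction step.

For the remaining contents, define the cost of losing one slot:

$$d_c=\kappa(M\nu_c,|S_c\cap R|-1)-\kappa(M\nu_c,|S_c\cap R|)\ge0.$$

Note that $d_c=0$ when $\nu_c=0$. Write $\partial_c$ for the derivative in $\nu_c$. The Poisson identity $\partial_c\mathbb E[\phi(\mathbf D)]=\mathbb E[\phi(\mathbf D+\mathbf e_c)-\phi(\mathbf D)]$ gives

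$$\partial_cf_R=H\big(\langle X_R(\mathbf D+\mathbf e_c)\rangle_\beta-f_R\big),\qquad \partial_ch_R=H(d_c). \tag{5}$$

Suppose that $f_R>h_R$ at some $\nu^0$. Let $\nu$ maximize $f_R-h_R$ over $\prod_c[0,\nu^0_c]$, and let $\epsilon>0$ be the maximum. Both functions vanish at the origin, so $\nu\ne0$.

Among the contents with $\nu_c>0$, choose $c$ with the **largest** $d_c$, and choose any $s\in S_c\cap R$. An extra request for $c$ can be assigned to $s$, so $X_R(\mathbf n+\mathbf e_c)\le X_{R\setminus s}(\mathbf n)$. By the induction hypothesis,

$$\langle X_R(\mathbf D+\mathbf e_c)\rangle_\beta\le h_{R\setminus s}=h_R+\frac1M\sum_{c':\,s\in S_{c'}}d_{c'}\le h_R+d_c.$$

The last step holds because the sum has at most $M$ terms, each at most $d_c$. Now (5) gives

$$\partial_cf_R\le H(d_c-\epsilon)<H(d_c)=\partial_ch_R.$$

Slightly decreasing $\nu_c$ thus increases $f_R-h_R$, a contradiction. This proves (3).

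For $\beta<0$, inequality (3) reads $\mathbb E[e^{\beta X(\mathbf D)}]\ge\prod_c\mathbb E[e^{\beta Y_c}]^{1/M}$. Letting $\beta\to-\infty$ gives (4). In a clustered placement, $X(\mathbf D)$ is a sum of independent terms, one per group, each distributed as the $Y_c$ of that group. This gives equality. ∎

**Remark 1.** The Poisson assumption matters. For general independent demands, the natural benchmark replaces $\mathrm{Poi}(M\nu_c)$ by a sum of $M$ independent copies of $D_c$. Take one box with $M=U=2$, with $D_1=1$ and $D_2$ uniform on $\{0,2\}$. The mean overflow is $1/2$, whereas the benchmark is $1/4$. ⋄

### B. The Loss Network with Perfect Repacking

We need the following lemma, proved in the Appendix.

**Lemma 1.** The function $\log Z(\nu)$ is concave in $\nu$. ⋄

**Theorem 2.** Under perfect repacking, every placement satisfies

$$\int_0^1\frac{L(t\nu)}{t}\,dt\le\int_0^1\frac{L^*(t\nu)}{t}\,dt, \tag{6}$$

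with equality for clustered placements. Moreover, for every $\delta>0$,

$$L(\nu)\le\frac1\delta\int_0^{1+\delta}\frac{L^*(t\nu)}t\,dt\le\frac{L^*((1+\delta)\nu)}{\delta}. \tag{7}$$

In particular, $L(\nu)\le L^*(2\nu)$. ⋄

After division by $|\nu|$, the left side of (6) is the loss probability averaged over a load uniform on $[0,\rho]$.

*Proof:* Define

$$\Lambda(t)=t|\nu|-\log Z(t\nu),\qquad \Lambda^*(t)=-\frac1M\sum_c\log\Pr\big(\mathrm{Poi}(tM\nu_c)\le k_c\big).$$

Both vanish at $t=0$. Applying (4) at rates $t\nu$ gives $0\le\Lambda(t)\le\Lambda^*(t)$.

By (2), $t\frac{d}{dt}\log Z(t\nu)$ is the mean number of requests in service at rates $t\nu$. Hence $\Lambda'(t)=L(t\nu)/t$. Direct differentiation gives $(\Lambda^*)'(t)=L^*(t\nu)/t$. This proves (6).

By Lemma 1, $\Lambda$ is convex, so

$$\delta L(\nu)=\delta\Lambda'(1)\le\Lambda(1+\delta)-\Lambda(1)\le\Lambda^*(1+\delta).$$

This is the first inequality in (7). The second holds because $L^*(t\nu)/t$ is nondecreasing in $t$. ∎

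When every content is underloaded in the benchmark, the inflation can be traded for a logarithmic factor.

**Corollary 1.** Suppose that $M\nu_c\le\rho_0k_c$ for all $c$, where $\rho_0<1$. Put $I=\rho_0-1-\log\rho_0$ and $\epsilon=L^*(\nu)/|\nu|$. Under perfect repacking, every placement has loss probability

$$\frac{L(\nu)}{|\nu|}\le e\,\epsilon\left(1+\frac{\log(e/\epsilon)}{I}\right).$$

A clustered placement has loss probability exactly $\epsilon$. ⋄

*Proof:* Write $E_c=E(M\nu_c,k_c)$. The Chernoff bound gives $E_c\le\Pr(\mathrm{Poi}(M\nu_c)\ge k_c)\le e^{-Ik_c}$. Therefore

$$E((1+\delta)M\nu_c,k_c)\le(1+\delta)^{k_c}E_c\le E_c^{1-\delta/I}.$$

For $\delta<I$, inequality (7) and Jensen's inequality yield $L/|\nu|\le(1+1/\delta)\,\epsilon^{1-\delta/I}$. Take $\delta=I/\log(e/\epsilon)$. ∎

### C. Necessity of Repacking

Without repacking, (7) fails for every choice of constants.

**Proposition 1.** For every $A\ge1$, there is a system with $M=2$ and $U=1$ in which every stationary, nonanticipating policy that never moves an ongoing request has $L(\nu)>A\,L^*(A\nu)$. ⋄

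*Proof:* Each box stores a private content of rate $\epsilon\le1$, and all boxes store one common content of rate $B/(4A)$. A private request is lost whenever its box is busy. Poisson arrivals see time averages, and on average $T$ boxes are busy. Thus $L\ge\epsilon T=\epsilon(|\nu|-L)$, which gives $L\ge\epsilon B/(8A)$. On the other hand,

$$L^*(A\nu)=AB\epsilon\,E(2A\epsilon,1)+\tfrac B4E(B/2,B)\le2A^2\epsilon^2B+o(B).$$

Fix $\epsilon<1/(16A^4)$ and take $B$ large. ∎

## V. Bounds That Need No Repacking

The example above has very unbalanced replication. We now show that repacking is dispensable when replication is balanced. In this section durations are exponential. By (2), the conclusions for perfect repacking extend to all duration distributions.

### A. Random Slot Selection

Call numbers $u_{cs}\ge0$ *shares* if $u_{cs}=0$ for $s\notin S_c$ and $\sum_cu_{cs}\le1$ for each slot $s$.

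---

**Random Slot Selection**

When a request for content $c$ arrives:

1. If some idle slot has $u_{cs}>0$, assign the request to an idle slot chosen with probability proportional to $u_{cs}$.
2. Otherwise, reject or accept it by any rule that depends only on $c$ and the current assignment. Ongoing requests may be moved, provided that acceptance adds exactly one slot to the set of busy slots.

---

The selection is *uniform* if, for each $c$, the share $u_{cs}$ is positive and constant on $S_c$. It then requires no knowledge of the popularities.

Always rejecting in Step 2 gives a policy without repacking. Accepting along an augmenting path whenever one exists gives perfect repacking, whatever the shares. Every bound below holds for both, and for all intermediate rules.

The assignment is a finite Markov chain that can reach the empty state from every state, so it has a unique stationary law. Let $F$ be the set of idle slots. Let $\lambda_s$ be the state-dependent rate at which $s$ becomes busy, with $\lambda_s=0$ for $s\notin F$. Then $T=\mathbb E\sum_s\lambda_s$. For any function $\Phi$ of the idle set, stationarity gives

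$$\mathbb E\sum_{s\in F}\lambda_s\big[\Phi(F)-\Phi(F\setminus s)\big]=\mathbb E\sum_{s\notin F}\big[\Phi(F\cup s)-\Phi(F)\big]. \tag{8}$$

In particular, $\mathbb E[\lambda_s]=\Pr(s\notin F)\le1$. We also use a form of Chebyshev's sum inequality.

**Lemma 2.** Let $w_c,p_c,g_c\ge0$ satisfy $\sum_cw_c\le1$ and $(p_c-p_{c'})(g_c-g_{c'})\ge0$ for all $c,c'$. Then

$$\Big(\sum_cw_cp_c\Big)\Big(1-\sum_cw_cg_c\Big)\ge\sum_cw_cp_c(1-g_c).$$

The inequality is strict if $w_cw_{c'}(p_c-p_{c'})(g_c-g_{c'})>0$ for some pair. ⋄

*Proof:* The difference of the two sides equals

$$\Big(1-\sum_cw_c\Big)\sum_cw_cp_cg_c+\frac12\sum_{c,c'}w_cw_{c'}(p_c-p_{c'})(g_c-g_{c'}).\qquad∎$$

### B. The Worst Placement under Equal Replication

**Theorem 3.** Suppose that $k_c=k\ge1$ for every content and $\sum_{c\in\mathcal J_b}\nu_c\le a$ for every box. Under uniform random slot selection,

$$L\le|\nu|\,E(a,k).$$

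The inequality is strict if two of the sets $S_c$ intersect without being equal. ⋄

For equal popularities we may take $a=M\nu_1$, and obtain $L\le L^*$ at every load. If all caches are full, equality then holds exactly for clustered placements.

*Proof:* Define $g(i)=E(a,k)/E(a,k-i)$ for $0\le i\le k$, and $g(k+1)=0$. Then $g(0)=1$ and $g$ is strictly decreasing. Erlang's recursion $1/E(a,m)=1+m/(aE(a,m-1))$ gives

$$a(1-g(i))+(k-i)\,g(i+1)=a(1-E(a,k)),\qquad0\le i\le k. \tag{9}$$

Put $w_c=\nu_c/a$ and $i_c=|S_c\cap F|$, and take

$$\Phi(F)=\sum_cw_c\sum_{j=1}^{i_c}g(j).$$

For an idle slot $s$, let

$$y_s=\Phi(F)-\Phi(F\setminus s)=\sum_{c:\,s\in S_c}w_c\,g(i_c)\in[0,1].$$

We split the accepted traffic into two parts:

$$T=\mathbb E\sum_{s\in F}\lambda_s(1-y_s)+\mathbb E\sum_{s\in F}\lambda_sy_s. \tag{10}$$

By (8), the second part equals $\mathbb E\sum_cw_c(k-i_c)\,g(i_c+1)$.

For the first part, Step 1 of the policy ensures $\lambda_s\ge\sum_{c:\,s\in S_c}w_c\,a/i_c$ for each idle $s$. Both $a/i$ and $g(i)$ decrease in $i$, so Lemma 2 gives

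$$\lambda_s(1-y_s)\ge\sum_{c:\,s\in S_c}w_c\frac a{i_c}\,(1-g(i_c)). \tag{11}$$

Summed over $s\in F$, the right side is $\sum_cw_ca(1-g(i_c))$, where contents with $i_c=0$ contribute zero. Adding the two parts and using (9) yields $T\ge|\nu|(1-E(a,k))$.

Finally, suppose that $s\in S_c\cap S_{c'}$ and $s'\in S_c\setminus S_{c'}$. With positive stationary probability, $s'$ is the only busy slot. Then $i_c=k-1$ and $i_{c'}=k$, so (11) is strict at $s$. ∎

### C. Arbitrary Popularity Distributions

For given shares, define

$$\Delta=\sum_c\Big(\hat\nu_c-\frac1{BU}\sum_su_{cs}\Big)^+,\qquad Q=\frac1{BU}\sum_{c,s}\frac{u_{cs}^2}{\hat\nu_c}.$$

Here $\Delta$ measures how far the shares fall short of the popularities, and $Q$ measures how concentrated they are.

**Theorem 4.** For every placement, load and choice of shares, random slot selection has efficiency at least $1-\Delta-\sqrt{Q/(BU)}$. ⋄

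*Proof:* If $Q=0$, then $\Delta=1$ and there is nothing to prove. Otherwise put $m_c=BU\hat\nu_c$, so that $\nu_c=\rho m_c$. For a parameter $\eta>0$, let

$$x_c=\frac1{m_c}\sum_{s\in F}u_{cs},\qquad\psi(x)=\Big(1-\frac x\eta\Big)^+,\qquad\Phi(F)=\sum_cm_c\int_0^{x_c}\psi(x)\,dx.$$

For every slot, idle or busy, let $y_s=\sum_cu_{cs}\psi(x_c)\in[0,1]$. We again use (10), and call its two nonnegative parts $T_1$ and $T_2$.

For an idle slot, Step 1 gives $\lambda_s\ge\rho\sum_{c:\,u_{cs}>0}u_{cs}/x_c$. Apply Lemma 2 with weights $u_{cs}$ to the values $1/x_c$ and $\psi(x_c)$, and sum over $s\in F$. Since $\psi(0)=1$, we obtain

$$T_1\ge\rho\,\mathbb E\sum_cm_c(1-\psi(x_c)). \tag{12}$$

The function $\psi$ is $(1/\eta)$-Lipschitz. Each increment of $\Phi$ at slot $s$ in (8) therefore differs from $y_s$ by at most

$$e_s=\sum_c\frac{u_{cs}^2}{2\eta m_c},\qquad\text{where }\sum_se_s=\frac Q{2\eta}.$$

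Using (8) and $\mathbb E[\lambda_s]\le1$, we find

$$T_2\ge\mathbb E\sum_{s\notin F}y_s-\frac Q\eta=\mathbb E\sum_c\Big(\sum_su_{cs}-m_cx_c\Big)\psi(x_c)-\frac Q\eta.$$

Since $0\le\psi\le1$ and $x\psi(x)\le\eta/4$, it follows that

$$T_2\ge\mathbb E\sum_cm_c\psi(x_c)-BU\Big(\Delta+\frac\eta4\Big)-\frac Q\eta. \tag{13}$$

Combining (12) and (13),

$$\frac{T}{\min(\rho,1)}\ge\frac{T_1}\rho+T_2\ge BU\Big(1-\Delta-\frac\eta4\Big)-\frac Q\eta.$$

The choice $\eta=2\sqrt{Q/(BU)}$ completes the proof. ∎

Our first application depends on the placement only through its replica counts.

**Corollary 2.** For every placement and load, uniform random slot selection has efficiency at least

$$1-\sum_c\Big(\hat\nu_c-\frac{r_c}{BM}\Big)^+-\sqrt{\frac C{BMU}}.\qquad⋄$$

*Proof:* Take $u_{cs}=\min(1/M,\,B\hat\nu_c/r_c)$ on $S_c$. Then $(BU)^{-1}\sum_su_{cs}=\min(r_c/(BM),\hat\nu_c)$. This identifies $\Delta$ and gives $Q\le C/M$. ∎

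**Remark 2.** For proportional replica counts, the sum vanishes. The remaining term is optimal up to a factor $\sqrt{\pi/2}\approx1.25$. Indeed, for equal popularities and $\rho=1$, a clustered placement has $k=BMU/C$ and loses $E(k,k)\sim\sqrt{2/(\pi k)}$ as $k\to\infty$. ⋄

We finally consider caches that are sampled independently at each box and then kept fixed. We allow three sampling methods.

- **Proportional-to-product [1]:** A set $J$ of $M$ contents is chosen with probability $p(J)\propto\prod_{c\in J}\hat\nu_c$. Each slot of the box gives $c\in J$ the share $u_c=\hat\nu_c+(1-\hat\nu(J))/M$, where $\hat\nu(J)=\sum_{d\in J}\hat\nu_d$.
- **Modified proportional-to-product [1]:** The box stores the results of $M$ independent draws from $\hat\nu$. The share $u_c$ is the fraction of draws equal to $c$.
- **Frozen LRU:** The cache is a snapshot of a stationary LRU cache fed by its own i.i.d. requests with law $\hat\nu$. The share $u_c$ is the fraction of its last $M$ requests equal to $c$. These requests are all in the cache.

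In each case the shares at a slot sum to one.

**Corollary 3.** For each of these methods, every popularity distribution and every load, the efficiency of random slot selection, averaged over the placement, is at least $1-2\sqrt{C/(BM)}$. In particular, this holds under perfect repacking. ⋄

*Proof:* We claim that

$$\mathbb E[u_c]=\hat\nu_c,\qquad\mathrm{Var}(u_c)\le\hat\nu_c/M. \tag{14}$$

For the last two methods, this holds because $Mu_c\sim\mathrm{Bin}(M,\hat\nu_c)$.

For the first method, let $c\in J$, $d\notin J$ and $J'=(J\setminus\{c\})\cup\{d\}$. Then $p(J)\hat\nu_d=p(J')\hat\nu_c$. Each $J'$ not containing $c$ arises from exactly $M$ pairs $(J,d)$, so

$$\sum_{J\ni c}p(J)(1-\hat\nu(J))=M\hat\nu_c\Pr(c\notin J).$$

Hence $\mathbb E[u_c]=\hat\nu_c\Pr(c\in J)+\hat\nu_c\Pr(c\notin J)=\hat\nu_c$. The variance bound follows from $0\le u_c\le\hat\nu_c+1/M$.

By (14), independence of the boxes and the Cauchy–Schwarz inequality,

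$$\mathbb E[\Delta]\le\frac12\sum_c\sqrt{\frac{\hat\nu_c}{BM}}\le\frac12\sqrt{\frac C{BM}},\qquad\mathbb E[Q]\le1+\frac CM\le\frac{2C}M.$$

Theorem 4 and Jensen's inequality give the result, since $\frac12+\sqrt2<2$. ∎

One bound thus covers both scalings of [1]. For a fixed catalogue, the expected inefficiency is $O(B^{-1/2})$. For $C=\alpha B$, it is at most $2\sqrt{\alpha/M}$, including for Zipf popularities, critical load and overload.

## VI. Conclusion

Replica counts and the cache size suffice to give a performance guarantee for any placement. When a clustered placement is available, it is the worst one for the mean overflow of a maximum matching, and for the load-averaged loss under perfect repacking. For equally popular and equally replicated contents, it is the worst at every load. Repacking is necessary for the general loss bound, but not for the efficiency of proportional replication.

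Two questions remain. The first is whether $L(\nu)\le L^*(\nu)$ holds under perfect repacking for all placements and rates. The second is whether the bounds without repacking extend to general duration distributions.

## Appendix: Proof of Lemma 1

We use the following result [16, Theorems 2.30 and 3.10]. If $\mathcal A$ is the set of integer bases of an integral polymatroid (an M-convex set), then $\sum_{\alpha\in\mathcal A}\prod_i z_i^{\alpha_i}/\alpha_i!$ is log-concave on the positive orthant.

Fix an integer $m\ge BU$. Add $m-BU$ new slots, and a new content $0$ that may use all $m$ slots. By Hall's theorem, the feasible vectors of the enlarged system are the integer points of the polymatroid with rank function $\mathcal K\mapsto|\bigcup_{c\in\mathcal K}S_c|$. Its bases are the vectors $(m-|\mathbf n|,\mathbf n)$ with $\mathbf n$ feasible in the original system, where $|\mathbf n|=\sum_cn_c$.

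Set $z_0=m$ and $z_c=\nu_c$, and multiply the polynomial by $m!/m^m$. It follows that

$$\sum_{\mathbf n\text{ feasible}}\frac{m!}{(m-|\mathbf n|)!\,m^{|\mathbf n|}}\prod_c\frac{\nu_c^{n_c}}{n_c!}$$

is log-concave in $\nu$. As $m\to\infty$, this finite sum converges to $Z(\nu)>0$, which is therefore log-concave. ∎
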